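\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator*{\avg}{avg}

\title{Approximation Schemes for All Symmetric Norms in Tournament Ranking and in Correlation Clustering with Few Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Li and Ye showed that a single correlation clustering approximates every monotone symmetric norm of the per-vertex disagreements within a constant factor. We obtain the factor $1+\eps$ for all these norms in two problems whose total cost has a classical approximation scheme: correlation clustering with a fixed number of clusters, and feedback arc set in weighted tournaments, which includes Kemeny rank aggregation. No single solution can achieve this, so we compute a small collection of solutions that does not depend on the norm. Throughout, $\eps>0$ is fixed and the algorithms are deterministic.

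For a fixed number of clusters, we compute in polynomial time a list in which every clustering is matched, up to $1+\eps$ in all monotone symmetric norms at once, by one member.

For tournaments, we compute in polynomial time an acyclic digraph whose source-to-sink paths are rankings with the same property. This gives a polynomial-time approximation scheme for every $\ell_p$ norm and every ordered norm, and a scheme with running time $n^{O(\log\log n)}$ for an arbitrary monotone symmetric norm.

The best simultaneous factor of a given instance can also be attained up to $1+\eps$, in polynomial time for a fixed number of clusters and in time $n^{O(\log\log n)}$ for ranking. For ranking this factor is at most $5$, and sorting by wins achieves that bound.
\end{abstract}

\section{Introduction}

Clustering and ranking are the two basic ways of reconciling inconsistent pairwise judgments~\cite{ACN}. In both, we are given a set $V$ of $n$ vertices and a rational weight $w_{uv}\in[0,1]$ for all distinct $u,v\in V$.

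In \emph{correlation clustering}~\cite{BBC} we have $w_{uv}=w_{vu}$, and a solution is a partition of $V$. A pair costs $w_{uv}$ if it is separated and $1-w_{uv}$ otherwise. We speak of \emph{$q$-clustering} when at most $q$ clusters are allowed. In \emph{ranking} we have $w_{uv}+w_{vu}=1$, and a solution is a linear order of $V$. A pair costs $w_{vu}$ if $u$ is placed before $v$. Weights in $\{0,1\}$ give feedback arc set in tournaments. Letting $w_{uv}$ be the fraction of voters who prefer $u$ to $v$ gives Kemeny aggregation.

Minimizing the total cost is NP-hard for ranking~\cite{Alon} and for $q$-clustering with $q\ge2$~\cite{GG}. Both problems have a polynomial-time approximation scheme (PTAS), due to Kenyon-Mathieu and Schudy~\cite{KMS} and, for fixed $q$, to Giotis and Guruswami~\cite{GG}. With no bound on the number of clusters the problem is APX-hard~\cite{CGW}.

The total says little about who bears the cost. For a solution $\pi$, let $\cost_\pi(u)$ be the cost of the pairs that contain $u$. Puleo and Milenkovic~\cite{PM} proposed minimizing a norm of this \emph{disagreement vector}. For unweighted correlation clustering with any number of clusters, the ratios $5$ for each $\ell_p$ norm~\cite{KMZ} and $3$ for $\ell_\infty$~\cite{CRS} are known. In an unweighted tournament, the optimal $\ell_\infty$ value is the \emph{degreewidth}. Davot, Isenmann, Roy and Thiebaut~\cite{DIRT} proved that it is NP-hard to compute and gave a $3$-approximation.

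Davies, Moseley and Newman~\cite{DMN} found that the norm need not be chosen in advance: one clustering is an $O(1)$-approximation for all $\ell_p$ norms. Cao, Li and Ye~\cite{CLY} extended this to all monotone symmetric norms, with ratio $63.3$. Their proof bounds the sum of the $k$ largest costs by a charging argument that is valid for every $k$. We ask whether an analysis that is uniform in $k$ can be made accurate to within $1+\eps$.

\subsection{Our results}

For a nonnegative vector $x$, let $\topk(x)$ be the sum of its $k$ largest entries, padding with zeros if needed. Write $x\preceq y$ if $\topk(x)\le\topk(y)$ for all $k$. For vectors of equal length, this holds if and only if $f(x)\le f(y)$ for every monotone symmetric norm $f$; see~\cite{CS}.

\begin{definition}
A list of solutions is an \emph{$\alpha$-cover} if for every solution $\sigma$ it contains a solution $\pi$ with $\cost_\pi\preceq\alpha\,\cost_\sigma$. A solution is a \emph{simultaneous $\alpha$-approximation} if it forms an $\alpha$-cover by itself. We write $\alpha^*$ for the least $\alpha\ge1$ for which the given instance has a simultaneous $\alpha$-approximation.
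\end{definition}

A cover is a strong form of a portfolio in the sense of~\cite{GMS}. Below, a general norm is given by a value oracle.

\begin{theorem}\label{thm:cluster}
For fixed $q$ and $\eps>0$, a $(1+\eps)$-cover for $q$-clustering can be computed in deterministic polynomial time. Within the same time one can find a $(1+\eps)$-approximation for any monotone symmetric norm, and a simultaneous $(1+\eps)\alpha^*$-approximation.
\end{theorem}

Our main result concerns ranking. The cost of a vertex is determined by the set of vertices before it, and a polynomial number of such sets turns out to suffice for all norms.

\begin{theorem}\label{thm:prefix}
Fix $\eps>0$. Given a ranking instance, one can compute in deterministic polynomial time a family $\mathcal F$ of subsets of $V$ with the following property. For every ranking $\sigma$ there is a ranking $\pi$, all of whose prefixes lie in $\mathcal F$, such that $\cost_\pi\preceq(1+\eps)\cost_\sigma$.
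\end{theorem}

An \emph{ordered norm} is a nonnegative combination of top-$k$ norms.

\begin{theorem}\label{thm:rank}
Fix $\eps>0$. Ranking has deterministic algorithms that compute:
\begin{enumerate}
\item[(a)] in polynomial time, a $(1+\eps)$-approximation for any given $\ell_p$ norm, $1\le p\le\infty$, or any given ordered norm;
\item[(b)] in time $n^{O(\log\log n)}$, a $(1+\eps)$-cover, a $(1+\eps)$-approximation for any monotone symmetric norm, and a simultaneous $(1+\eps)\alpha^*$-approximation.
\end{enumerate}
\end{theorem}

We also show that ranking has the all-norms property of~\cite{CLY}, with a small constant. Coppersmith, Fleischer and Rudra~\cite{CFR} proved the $\ell_1$ case of the next theorem, and showed that $5$ is tight for this rule.

\begin{theorem}\label{thm:sort}
Sorting the vertices by decreasing weighted number of wins is a simultaneous $5$-approximation for ranking.
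\end{theorem}

The rule needs only summation and sorting, so it runs in $O(1)$ rounds in the massively parallel model used in~\cite{CLY}, by~\cite{GSZ}. Finally, the covers above cannot be replaced by single solutions.

\begin{theorem}\label{thm:lower}
For every $\alpha<2$, some unweighted ranking instance has $\alpha^*>\alpha$. For every $\alpha<5/2$, some unweighted correlation clustering instance has $\alpha^*>\alpha$, both for $q$-clustering with any $q\ge5$ and with no bound on the number of clusters.
\end{theorem}

Theorems~\ref{thm:cluster} and~\ref{thm:rank} extend the schemes of~\cite{GG} and~\cite{KMS} beyond $\ell_1$. We know of no published approximation scheme for either problem under a per-vertex $\ell_p$ objective with $p>1$. Our results have three limitations.
\begin{enumerate}
\item The exponents in the running times grow exponentially in a polynomial of $1/\eps$ (and of $q$).
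\item For ranking under a general symmetric norm, our running time is slightly superpolynomial.
\item We do not improve the ratio of~\cite{CLY} for an unbounded number of clusters.
\end{enumerate}

\subsection{Overview of Techniques}

\paragraph{Dense and sparse noise.}
Consider a part of the instance with $N$ vertices. If a constant fraction of them pay $\Omega(N)$, every norm tolerates an additive error of $\delta N$ at every vertex, for a small constant $\delta$. Polynomially many guesses then suffice.

If only a few vertices pay $\Omega(N)$, that error is too large for the others. We still have to choose the labels of the expensive vertices, because they decide which cheap vertices share their disagreements. We show that a \emph{constant} number of choices suffices here. These choices preserve the effect on the cheap vertices only on average, and a charging lemma turns this into a bound for every top-$k$ norm.

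For clustering, this dichotomy identifies one cluster, and we recurse on the rest as in~\cite{GG,KS09}.

\paragraph{Many scales.}
A ranking involves $\Theta(\log n)$ scales, since expensive vertices can travel far and pass over cheap ones. We compare a target ranking with the sorted order, and apply a stopping rule of Calder\'on--Zygmund type to the dyadic intervals of that order. Each position is then influenced by at most six groups of the dense kind, and by at most three groups of the sparse kind per scale. The number of possible prefixes at a position is therefore $n^{O(1)}\cdot 2^{O(\log n)}$. Dynamic programming over prefixes near an approximate order was used by Karpinski and Schudy~\cite{KS10} in an exact subexponential algorithm for $\ell_1$.

\paragraph{Organization.}
Section~\ref{sec:prelim} contains the charging lemma, and Section~\ref{sec:atoms} contains the discretization shared by both problems. Theorems~\ref{thm:cluster}, \ref{thm:sort}, \ref{thm:prefix} and~\ref{thm:rank} are proved in Sections~\ref{sec:cluster}, \ref{sec:sort}, \ref{sec:prefix} and~\ref{sec:paths}, respectively. Appendix~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

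\section{Preliminaries}\label{sec:prelim}

We assume that $\eps\le1/8$ is rational. We prove ratios of the form $1+O(\eps)$, which suffices after rescaling. Constants hidden in error terms are absolute. Constants hidden in running times and in the sizes of families may depend on $\eps$ and $q$. We omit polynomial factors in the bit length of the input.

For a function $g$ and a set $P$, put $g(P)=\sum_{v\in P}g(v)$. Let $s(u)=\sum_{v\ne u}w_{vu}$ and $a_u(u)=0$. For $v\neq u$, let $a_u(v)=1-2w_{vu}\in[-1,1]$. Define
\[
\Phi(u,P)=s(u)+a_u(P)\ \ge 0 .
\]
In clustering, $\Phi(u,P)$ is the cost of $u$ when its cluster is $P\cup\{u\}$. In ranking, it is the cost of $u$ when its set of predecessors is $P\setminus\{u\}$. In both cases $|\Phi(u,P)-\Phi(u,P')|\le|P\triangle P'|$.

The relation $\preceq$ ignores the order of coordinates. If $x\preceq\alpha c$ and $x'\preceq\alpha'c$, then $x+x'\preceq(\alpha+\alpha')c$. We also use the standard identity
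\begin{equation}\label{eq:top}
\topk(x)=\min_{\theta\ge0}\Big(k\theta+\sum_u(x(u)-\theta)_+\Big),
\end{equation}
in which the minimum is attained at the $k$th largest entry.

The next lemma plays the role of the coefficient bound in~\cite{CLY}. Its column condition is truncated, which lets us add charges from all scales without a logarithmic loss.

\begin{lemma}[Charging]\label{lem:charge}
Let $r$ be a nonnegative vector and $M$ a nonnegative matrix such that
\[
\sum_vM(u,v)\le\alpha\,r(u)\quad\text{for all }u,\qquad
\sum_{u:\,r(u)\le\theta}M(u,v)\le\alpha'\theta\quad\text{for all $v$ and }\theta\ge0 .
\]
Then the vector $z(v)=\sum_uM(u,v)$ satisfies $z\preceq(\alpha+\alpha')r$.
\end{lemma}
\begin{proof}
Fix at most $k$ columns and put $\theta=\topk(r)/k$. Fewer than $k$ rows have $r(u)>\theta$, so these rows contribute at most $\alpha\,\topk(r)$. The other rows contribute at most $k\alpha'\theta=\alpha'\topk(r)$.
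\end{proof}

\begin{lemma}\label{lem:cover}
Given a $(1+\eps)$-cover, one can find a $(1+\eps)$-approximation for any monotone symmetric norm, and a simultaneous $(1+\eps)^2\alpha^*$-approximation, in time polynomial in the size of the cover.
\end{lemma}
\begin{proof}
For the first claim, take the best member. For the second, a member of cost zero is optimal, so assume there is none. Let $o_k$ be the least top-$k$ cost in the list. It lies between the top-$k$ optimum and $1+\eps$ times that optimum. Choose the member $\pi$ that minimizes $\max_k\topk(\cost_\pi)/o_k$. This maximum is at most $(1+\eps)\alpha^*$, because the list covers the best simultaneous solution.
\end{proof}

\section{Labelings with Few Atoms}\label{sec:atoms}

Let $X$ be a finite set and $\Sigma$ a set of labels. A \emph{table} is a function $F:X\times\Sigma\to\R$, and $F(u,\cdot)$ is the \emph{row} of $u$. A labeling $\kappa':X\to\Sigma$ is a \emph{substitute} for $\kappa:X\to\Sigma$ if some permutation $\phi$ of $X$ satisfies
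\[
F(\phi(u),\cdot)=F(u,\cdot)\quad\text{and}\quad F(u,\kappa'(u))\le F(\phi(u),\kappa(\phi(u)))\qquad\text{for all }u\in X .
\]
A \emph{test} is a function $g:X\to[-1,1]$. Put
\[
\dist_g(\kappa,\kappa')=\sum_{x\in\Sigma}\big|g(\kappa^{-1}(x))-g(\kappa'^{-1}(x))\big|\ \le2|X|.
\]
The table will estimate what the relabeled vertices pay. The tests will measure their effect on other vertices.

\begin{lemma}\label{lem:atoms}
Fix $q,\tau\ge1$ and $\rho\in(0,1)$. Suppose we are given $X$, at most $q$ labels, a table with at most $\tau$ distinct rows, and a nonempty indexed family $\mathcal T$ of tests. The following can be computed in deterministic polynomial time.
\begin{enumerate}
\item[(a)] One partition of $X$ into $O(1)$ parts, called \emph{atoms}, such that every $\kappa$ has a substitute $\kappa'$ that is constant on atoms and satisfies $\avg_{g\in\mathcal T}\dist_g(\kappa,\kappa')\le\rho|X|$.
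\item[(b)] A list of partitions of $X$, each with $O(\log(2|\mathcal T|))$ atoms, such that every $\kappa$ has a substitute $\kappa'$ that is constant on the atoms of one of them and satisfies $\dist_g(\kappa,\kappa')\le\rho|X|$ for all $g\in\mathcal T$ and for $g\equiv1$.
\end{enumerate}
The hidden constants depend only on $q,\tau,\rho$.
\end{lemma}

The proof uses the energy increment argument behind weak regularity~\cite{FK,TTV}.

\begin{proof}
Let $b=\lceil9q/\rho\rceil$ and $\xi=1/b$. For (b), add the constant test $1$ to $\mathcal T$. Round all test values to multiples of $\xi$. This changes each $\dist_g$ by at most $2\xi|X|$.

Use the inner product $\langle g,h\rangle=\avg_{u\in X}g(u)h(u)$. We start with the partition of $X$ into \emph{cells} of equal rows, and refine it at most $\xi^{-4}$ times by the level sets of a test. There are then at most $\Lambda=\tau(2b+1)^{b^4}$ cells. Let $\Pi$ be the orthogonal projection that averages a function over each cell.

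\emph{From cells to atoms.} We split each cell $C$ into $b$ atoms of size at most $\xi|C|+\Delta$, with $\Delta$ specified below. Assume for now that
\begin{equation}\label{eq:large}
\Lambda b\Delta\le\xi|X|.
\end{equation}
Given $\kappa$, let $n_x$ be the number of vertices of $C$ with label $x$, and let $x^*$ be a cheapest label in the common row of $C$. For each $x\ne x^*$ in turn, give the label $x$ to unused atoms as long as their total size stays at most $n_x$. Give $x^*$ to the remaining atoms. This defines $\kappa'$.

Only the count of the cheapest label can grow, so $\kappa'$ is a substitute. Every other count drops by at most $\xi|C|+\Delta$. Let $h_x$ and $h'_x$ be the indicators of label $x$ under $\kappa$ and $\kappa'$. For every test $g$ we get
\begin{equation}\label{eq:counts}
\sum_x|\langle g,\Pi(h_x-h'_x)\rangle|\le\frac1{|X|}\sum_C2q(\xi|C|+\Delta)\le4q\xi .
\end{equation}

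\emph{Part (a).} Write $\bar g=g-\Pi g$. While some $g_0\in\mathcal T$ has $\avg_g\langle\bar g,\bar g_0\rangle^2>\xi^4$, refine by $g_0$. The old function $\bar g_0$ has norm at most $1$ and is constant on the new cells. So $\|\Pi g\|^2$ grows by at least $\langle\bar g,\bar g_0\rangle^2$. Since $\avg_g\|\Pi g\|^2\le1$, there are at most $\xi^{-4}$ steps.

At the end, the operator $h\mapsto\avg_g\langle\bar g,h\rangle\bar g$ has squared Hilbert--Schmidt norm $\avg_{g,g_0}\langle\bar g,\bar g_0\rangle^2\le\xi^4$. Hence $\avg_g|\langle\bar g,h\rangle|\le\xi$ whenever $\|h\|\le1$. Split each cell evenly, with $\Delta=1$. Apply the identity $\langle g,h\rangle=\langle\bar g,h\rangle+\langle g,\Pi h\rangle$ to $h=h_x-h'_x$, and use~\eqref{eq:counts}. For the original tests, the average of $\dist_g$ is at most $(q+4q+2)\xi|X|\le\rho|X|$.

\emph{Part (b).} Given $\kappa$, refine by $g$ while $|\langle g,h_x-\Pi h_x\rangle|>\xi$ for some $g$ and $x$. Each step raises $\sum_x\|\Pi h_x\|^2\le1$ by more than $\xi^2$. The algorithm tries all sequences of at most $\xi^{-2}$ tests, so it finds these cells without knowing $\kappa$.

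Split each cell $C$ into $b$ atoms $B$ such that, for all tests $g$,
\[
|g(B)-\xi g(C)|\le\Delta=O\big(\sqrt{|X|\log(2b|\mathcal T|)}\big).
\]
A random split has this property by Hoeffding's inequality, and the method of pessimistic estimators finds one deterministically~\cite{Rag}. The constant test gives the required bound on $|B|$, and also $|g(B)-|B|\avg_Cg|\le2\Delta$. By~\eqref{eq:large}, $\sum_x|\langle g,h'_x-\Pi h'_x\rangle|\le2\xi$. With the stopping rule and~\eqref{eq:counts}, this gives $\dist_g\le(q+4q+2+2)\xi|X|\le\rho|X|$.

If~\eqref{eq:large} fails, then $|X|=O(1)$ in (a) and $|X|=O(\log(2|\mathcal T|))$ in (b). We then use singletons as atoms and take $\kappa'=\kappa$.
\end{proof}

\begin{coro}\label{cor:net}
Fix $\rho>0$. For $X\subseteq V$, one can compute in polynomial time a family $\mathcal N(X)$ of subsets of $X$ such that every $Y\subseteq X$ has some $Y'\in\mathcal N(X)$ with $|a_v(Y)-a_v(Y')|\le\rho|X|$ for all $v\in V$.
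\end{coro}
\begin{proof}
Apply Lemma~\ref{lem:atoms}(b) with two labels, the zero table and the tests $a_v$. Take all unions of atoms of each partition.
\end{proof}

\section{An Approximation Scheme for Few Clusters}\label{sec:cluster}

We find one cluster at a time. Clusters may be empty in this section.

\begin{lemma}\label{lem:one}
For $X\subseteq V$ and $1\le j\le q$, one can compute in polynomial time a family $\mathcal K(X,j)$ of subsets of $X$ with the following property. Suppose that $X$ is the union of $j$ clusters of a clustering with disagreement vector $c$. Then $X$ can be repartitioned into $j$ clusters, one of which lies in $\mathcal K(X,j)$, so that the new disagreement vector is $\preceq(1+O(\eps))c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Enumerate $C_1\in\mathcal K(V,q)$, then $C_2\in\mathcal K(V\setminus C_1,q-1)$, and so on. The remaining vertices form $C_q$. By Lemma~\ref{lem:one}, the resulting list is a $(1+O(\eps))^{q}$-cover. Rescale $\eps$ and apply Lemma~\ref{lem:cover}.
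\end{proof}

\subsection{Algorithm}

Let $N=|X|$, $\beta=\eps/q$, $\eta=\eps\beta$ and $\rho=\eps\eta^2$. If $N<4q$, output all subsets of $X$. Otherwise, call $u\in X$ \emph{remote} if $s(u)\ge2N/\eps$. Do the following for every tuple $Y_1,\dots,Y_j\in\mathcal N(X)$.
\begin{enumerate}
\item Put $F(u,i)=-1$ if $u$ is remote. Otherwise, let $F(u,i)$ be $\Phi(u,Y_i)$ rounded down to a multiple of $\rho N$. These values are at most $3N/\eps$, so $F$ has $O(1)$ distinct rows.
\item Apply Lemma~\ref{lem:atoms}(b) to $X$, the table $F$ and the tests $a_v$ with $v\in X$. Output all unions of atoms of each partition.
\item Let $A=\{u\in X:\Phi(u,Y_1)\le\beta N\}$ and $E=\{u\in X:\min_i\Phi(u,Y_i)>\beta N\}$. Apply Lemma~\ref{lem:atoms}(a) to $E$ with the same table and tests. Output $A\cup B$ for every union $B$ of atoms.
\end{enumerate}

\subsection{Approximation Ratio}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
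Assume $N\ge4q$. Let $K_1,\dots,K_j$ be the given clusters, with $|K_1|\ge N/q$, and let $\kappa$ be the corresponding labeling of $X$. Consider a tuple with $|a_v(Y_i)-a_v(K_i)|\le\rho N$ for all $v$ and $i$.

Repartitioning $X$ does not affect costs outside $X$. It changes the cost of a remote vertex $u$ by at most $N\le\eps c(u)$. The permutation of a substitute maps remote vertices to remote vertices, so we may redefine it as the identity on them.

\emph{Dense case: at least $\eta N$ vertices of $X$ have $c(u)\ge\eta N$.} Then $N\mathbf 1_X\preceq\eta^{-2}c$. Take the substitute from Step~2, with permutation $\phi$. Under both labelings, the cost of a non-remote vertex is within $3\rho N$ of its table entry. So the new vector is at most $(1+\eps)\,c\circ\phi+6\rho N\mathbf 1_X$, which is $\preceq(1+7\eps)c$. Each new cluster is a union of atoms.

\emph{Sparse case: fewer than $\eta N$ vertices of $X$ have $c(u)\ge\eta N$.} Every $u\in E$ has $c(u)\ge(\beta-\rho)N\ge\beta N/2$.

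Let $R=(A\triangle K_1)\setminus E$. For $u\in R\cap A$, put $i(u)=1$. For $u\in R\setminus A$, choose $i(u)$ with $\Phi(u,Y_{i(u)})\le\beta N$. In both cases $\Phi(u,K_{i(u)})\le2\beta N$, and exactly one of $i(u)$ and $\kappa(u)$ equals $1$. For disjoint sets $P,P'$ we have $\Phi(u,P)+\Phi(u,P')\ge|P|+|P'|-1$, since each $v\in P\cup P'$ other than $u$ contributes $1$ to the left side. Therefore
\[
c(u)\ge N/q-1-2\beta N\ge N/(2q)\qquad\text{for }u\in R .
\]
The case assumption now gives $|E|+|R|<\eta N$.

First move every $u\in R$ to cluster $i(u)$. Its new cost is at most $2\beta N+|R|\le3\beta N\le6\eps c(u)$, which is less than its old cost. For $v\notin R$, let $M(u,v)$ be the new cost of the pair $uv$. The column sums bound the increases, and row $u$ sums to at most $6\eps c(u)$. A column truncated at $c(u)\le\theta$ is empty if $\theta<N/(2q)$, and otherwise sums to at most $|R|\le2\eps\theta$. By Lemma~\ref{lem:charge}, the increases are $\preceq8\eps c$.

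Next replace the labeling of $E$ by the substitute from Step~3. We may assume $E\neq\emptyset$. Before and after this replacement, cluster $i$ differs from $K_i$ only inside $E\cup R$. So the cost of a non-remote $u\in E$ is within $3\eta N$ of its table entry. After permuting $E$, its increase is at most $6\eta N\le12\eps c(u)$.

The cost of $v\in X\setminus E$ grows by at most $z(v)=\dist_{a_v}$, where $z(v)\le2|E|$ and $\sum_vz(v)\le\rho N|E|$. Put $M(u,v)=z(v)/|E|$ for $u\in E$. Row $u$ sums to at most $\rho N\le2\eps c(u)$. A truncated column is empty if $\theta<\beta N/2$, and otherwise sums to at most $2\eta N\le4\eps\theta$. Hence $z\preceq6\eps c$.

The first cluster now consists of $A$ and a union of atoms of $E$, so the algorithm outputs it.
\end{proof}

\section{A Simultaneous 5-Approximation for Ranking}\label{sec:sort}

From now until the appendix we consider ranking. Name the vertices $1,\dots,n$ so that $s(1)\le\dots\le s(n)$, breaking ties arbitrarily. The identity order then sorts by decreasing wins. Let $c_0$ be its disagreement vector.

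Fix a ranking $\sigma$. Let $\sigma(u)$ be the position of $u$, and put $c=\cost_\sigma$ and $e(u)=|\sigma(u)-u|$. The following lemma contains Theorem~\ref{thm:sort}.

\begin{lemma}\label{lem:sort}
We have $c_0\preceq5c$ and $e\preceq4c$.
\end{lemma}
\begin{proof}
Let $\inv(u)$ count the pairs containing $u$ that $\sigma$ and the identity order differently. Since $c_0\le c+\inv$ and $e\le\inv$, it suffices to prove $\inv\preceq4c$. Put
\[
t(u)=s(u)+1-\sigma(u)=\sum_{\sigma(v)>\sigma(u)}w_{vu}-\sum_{\sigma(v)<\sigma(u)}w_{uv},
\qquad \hat t(u)=\tfrac12\big\lfloor2|t(u)|\big\rfloor\le c(u).
\]
An inverted pair with $\sigma(u)<\sigma(v)$ has $s(u)\ge s(v)$. Its \emph{length} $d=\sigma(v)-\sigma(u)$ therefore satisfies $d\le t(u)-t(v)$. Assign the pair to $u$ if $d\le2t(u)$. Otherwise $d\le-2t(v)$, and we assign it to $v$. The pairs assigned to a vertex $u$ all extend to one side of it, determined by the sign of $t(u)$. Their lengths are distinct integers, each at most $2\hat t(u)$.

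Let $\theta$ be the $k$th largest entry of $\hat t$, so that $2\theta$ is an integer. Every vertex lies in at most $4\theta$ pairs of length at most $2\theta$. The number of longer inverted pairs is at most $\sum_u2(\hat t(u)-\theta)_+$, and each has two endpoints. By~\eqref{eq:top},
\[
\topk(\inv)\le4k\theta+4\sum_u(\hat t(u)-\theta)_+=4\,\topk(\hat t)\le4\,\topk(c).\qedhere
\]
\end{proof}

\section{A Polynomial Family of Prefixes}\label{sec:prefix}

In this section we prove Theorem~\ref{thm:prefix}. Let $\eta=\eps^2$, and let $\delta$ be the largest power of two that is at most $\eps^2\eta^2$. We use Lemma~\ref{lem:atoms} and Corollary~\ref{cor:net} with $\rho=\delta$.

\subsection{Algorithm}

A \emph{dyadic interval} is a set $J=(iT,(i+1)T]\cap\Z$, where $i\in\Z$ and $T\in\{1,2,4,\dots\}$. Let $3J$ be the concentric interval of three times the length. Let $\widehat J$ be the set of vertices within distance $5|J|$ of $J$, so that $|\widehat J|\le11|J|$. The \emph{slots} of $J$ are the multiples of $\gamma_J=\max(1,\delta|J|)$ in $3J$. There are at most $3/\delta$ slots, and they will serve as labels.

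Let $\ell(u)$ be the least power of two that is at least $\max(1,c_0(u)/\eps)$. Define
\[
S_J=\{u\in J\cap V:\ell(u)=|J|\}\quad(|J|\ge2),\qquad
L_J=\{u\in J\cap V:\ell(u)\le|J|\}.
\]
The sets $S_J$ are pairwise disjoint. Write $V_{<x}=\{v\in V:v<x\}$. The algorithm considers only dyadic intervals $J$ that meet $V$ and have length at most $2n/\eta$, and only integers $x$ that lie in some such $3J$.

\begin{enumerate}
\item \emph{Atoms.} For each nonempty $S_J$, let $F_J(u,x)$ be $\Phi(u,V_{<x})$ rounded down to a multiple of $\eta|J|$, for $u\in S_J$ and slots $x$ of $J$. Apply Lemma~\ref{lem:atoms}(a) to $S_J$, this table and the tests $a_v$ with $v\in\widehat J$.

\item \emph{Skeletons.} A \emph{skeleton at $x$} is a set $B\subseteq V$ that meets each $S_J$ with $x\in3J$ in a union of atoms, and agrees with $V_{<x}$ outside these sets $S_J$. List all skeletons.

\item \emph{Local families.} If $|J|\le1/\delta$, let $\mathcal L_J$ consist of all subsets of $L_J$. Otherwise, try all ways of choosing, for each slot $x$ of $J$, a skeleton $B_x$ at $x$ and a set $Y_x\in\mathcal N(\widehat J)$. For $u\in L_J$, let
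\[
F(u,x)=\Phi\big(u,(B_x\setminus\widehat J)\cup Y_x\big)\text{ rounded down to a multiple of }\delta|J|.
\]
If all entries are at most $16|J|$, apply Lemma~\ref{lem:atoms}(b) to $L_J$, this table and the tests $a_v$ with $v\in V$. Add all unions of atoms of each partition to $\mathcal L_J$.

\item \emph{Output.} Let $\mathcal H$ consist of the sets obtained from a skeleton by choosing at most six disjoint intervals $J$ and replacing its intersection with each $L_J$ by a member of $\mathcal L_J$. Output
\[
\mathcal F=\{Q\cup(Q'\cap V_{<i}):Q,Q'\in\mathcal H,\ 1\le i\le n+1\}.
\]
\end{enumerate}

In Step~1 we have $\Phi(u,V_{<x})\le c_0(u)+|x-u|\le3|J|$. So every table passed to Lemma~\ref{lem:atoms} has $O(1)$ distinct rows. An integer $x$ lies in $3J$ for three intervals of each length, so there are $2^{O(\log n)}$ skeletons at $x$. Step~3 makes a constant number of choices from polynomial families, and each of its partitions has $O(\log n)$ atoms. The running time is therefore polynomial.

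\subsection{The Scales of a Ranking}

Fix $\sigma$, $c$ and $e$ as in Section~\ref{sec:sort}. The objects defined here are used only in the analysis. Let $\ell^*(u)=\ell(u)$ if $\ell(u)\ge2$, and $\ell^*(u)=0$ otherwise. Let $r(u)=\max(e(u),2\ell^*(u))$. Since $\ell^*\le2c_0/\eps$, Lemma~\ref{lem:sort} gives
\begin{equation}\label{eq:r}
\ell^*\preceq O(1/\eps)\,c\qquad\text{and}\qquad r\preceq O(1/\eps)\,c .
\end{equation}
Say that $u$ \emph{reaches} $x\in\Z$ if $r(u)>0$ and $|u-x|\le r(u)$. Every $u\in S_J$ reaches all of $3J$. Let $\nu(x)$ be the number of vertices that reach $x$, and put
\[
W(x)=\max_{y\in\Z}\Big(\frac{\nu(y)}{\eta}-\frac{|x-y|}{100}\Big).
\]
The function $W$ is $\frac1{100}$-Lipschitz, and $\nu/\eta\le W\le n/\eta$.

\begin{lemma}\label{lem:W}
The restriction of $W$ to $V$ is $\preceq O(\eta^{-2})\,r$.
\end{lemma}
\begin{proof}
Let $D=601/\eta$. For $u,x\in V$, put $M(u,x)=1$ if $r(u)>0$ and $|u-x|\le Dr(u)$, and put $M(u,x)=0$ otherwise. Since $r$ is integral, Lemma~\ref{lem:charge} applies with $\alpha=\alpha'=3D$. It remains to show that column $x$ sums to at least $\eta W(x)/2$.

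Suppose that $W(x)>0$ is attained at $y$, and let $h=\nu(y)$. Then $h\ge\eta W(x)$ and $|x-y|\le100h/\eta$. Among the $h$ vertices that reach $y$, those with $r(u)<h/6$ lie within distance $h/6$ of $y$. There are none if $h\le6$, and at most $h/3+1\le h/2$ otherwise. Each of the others has $|u-x|\le r(u)+100h/\eta\le Dr(u)$.
\end{proof}

Call a dyadic interval $J$ \emph{fine} if $|J|=1$ or $|J|\le\min_JW$, and \emph{inner} otherwise. Dyadic subintervals of a fine interval are fine. The maximal fine intervals are called \emph{leaves}, and they partition $\Z$.

\begin{lemma}\label{lem:leaves}
Let $J$ be a leaf or an inner interval, and let $x\in3J$.
\begin{enumerate}
\item[(a)] $W(x)\le3|J|$ and $\nu(x)\le3\eta|J|$.
\item[(b)] Every leaf $J'$ with $x\in3J'$ satisfies $|J'|\le2|J|$ and $J'\cap V\subseteq\widehat J$.
\item[(c)] At most six leaves $J'$ have $x\in3J'$.
\end{enumerate}
\end{lemma}
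\begin{proof}
The parent of $J$ is inner and lies in $3J$, so some $y\in3J$ has $W(y)<2|J|$. Thus $W(x)\le2.03|J|$, which gives (a). If $|J'|\ge2$, then $W(x)\ge0.99|J'|$. Lengths are powers of two, so $|J'|\le2|J|$. Points of $J'$ are within distance $2|J'|$ of $x$, and (b) follows. By (b), the leaves in (c) have at most two different lengths, and there are at most three of each length.
\end{proof}

The \emph{leaf groups} are the sets $L_J$ with $J$ a leaf, and the \emph{inner groups} are the sets $S_J$ with $J$ inner. Together they partition $V$. Indeed, the dyadic interval of length $\ell(u)$ that contains $u$ is either inner or contained in a leaf.

Let $J(u)$ be the interval of the group of $u$. Put $\lambda(u)=|J(u)|$, so that $\lambda(u)\ge c_0(u)/\eps$, and put $\gamma(u)=\gamma_{J(u)}$. Let $\lambda^*(u)=\lambda(u)$ if $\lambda(u)\ge2$, and $\lambda^*(u)=0$ otherwise. Then $\lambda^*\le\max(\ell^*,W)\le2n/\eta$, so the algorithm considers every $J(u)$. By~\eqref{eq:r} and Lemma~\ref{lem:W},
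\begin{equation}\label{eq:budget}
\eta\,\ell^*\preceq O(\eps)\,c\qquad\text{and}\qquad\delta\lambda^*\preceq O(\eps)\,c .
\end{equation}

\subsection{Bounding the Cost of Discretization}

Fix any linear order on the dyadic intervals. A \emph{key assignment} $\kappa:V\to\Z$ defines a ranking, by sorting the triples $(\kappa(u),J(u),u)$ lexicographically. We pass from $\kappa_0=\sigma$ to $\kappa_4$ in four steps. Call step $i$ \emph{cheap} if
\[
\cost_{\kappa_i}\le\cost_{\kappa_{i-1}}\circ\phi+z
\]
for some permutation $\phi$ of $V$ and some nonnegative $z\preceq O(\eps)c$.

\paragraph{Step 1: undoing long moves.}
Let $R=\{u:e(u)>\lambda(u)\}$. Put $\kappa_1(u)=u$ for $u\in R$, and $\kappa_1(u)=\sigma(u)$ otherwise. Then $\kappa_1(u)\in3J(u)$, and each integer is the key of at most two vertices.

\begin{lemma}
Step 1 is cheap.
\end{lemma}
\begin{proof}
A pair whose order changes has an endpoint in $R$. Let its \emph{owner} be such an endpoint with the largest value of $e$. If the pair $uv$ is owned by $u$, let $M(u,v)\in[0,1]$ be the positive part of the change in its cost. All other entries of $M$ are zero.

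Fix $u\in R$. Its pairs that are now ordered as in the identity cost at most $c_0(u)\le\eps e(u)$ in total. For any other pair $uv$ we have $v\notin R$, and $u$ lies between $v$ and $\sigma(v)$, inclusive. So $v$ reaches $u$. There are at most $\nu(u)\le3\eta\lambda(u)\le3\eps e(u)$ such $v$. Hence row $u$ sums to at most $4\eps e(u)$. This also bounds what $u$ loses on the pairs that it owns.

Next, if $u$ owns $uv$, then $v$ or $\sigma(v)$ is within distance $e(u)$ of $u$. If $v\notin R$, this holds because $\sigma(v)$ lies between $u$ and $\sigma(u)$. If $v\in R$, assume by symmetry that $u<v$ and $\sigma(u)>\sigma(v)$. Then either $v\le u+e(u)$, or $u<v-e(v)\le\sigma(v)<\sigma(u)$.

Let $y\in\{v,\sigma(v)\}$. If some $u\in R$ has $|u-y|\le e(u)\le\theta$, then
\[
\nu(y)\le\eta W(y)\le\eta\big(3\lambda(u)+e(u)/100\big)\le4\eta\theta .
\]
All such $u$ reach $y$. So column $v$, truncated at $e(u)\le\theta$, sums to at most $8\eta\theta$. Lemmas~\ref{lem:charge} and~\ref{lem:sort} finish the proof.
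\end{proof}

\paragraph{Step 2: rounding to slots.}
Let $\kappa_2(u)$ be $\kappa_1(u)$ rounded up to a multiple of $\gamma(u)$. This is a slot of $J(u)$. Each slot of $J$ receives at most $2\gamma_J$ members of the group of $J$.

\begin{lemma}
Step 2 is cheap.
\end{lemma}
\begin{proof}
If the order of $uv$ changes, then the intervals $[\kappa_1(u),\kappa_2(u)]$ and $[\kappa_1(v),\kappa_2(v)]$ intersect, and one of the two keys has moved. Let the owner $u$ be an endpoint with the larger $\gamma$. Then $\gamma(u)\ge2$, so $\gamma(u)=\delta\lambda^*(u)$. Also $|\kappa_1(u)-\kappa_1(v)|<\gamma(u)$.

Thus $u$ owns at most $4\delta\lambda^*(u)$ pairs. A vertex $v$ lies in at most $4\theta$ pairs owned by other vertices $u$ with $\delta\lambda^*(u)\le\theta$. By Lemma~\ref{lem:charge}, the increases are $\preceq12\delta\lambda^*$. Now apply~\eqref{eq:budget}.
\end{proof}

\paragraph{Step 3: the inner groups.}
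On each inner group $S_J$, let $\kappa_3$ be the substitute for $\kappa_2$ that is constant on the atoms computed by the algorithm. On leaf groups, let $\kappa_3=\kappa_2$.

\begin{lemma}
Step 3 is cheap.
\end{lemma}
\begin{proof}
First let $u$ lie in an inner group $S_J$. Let $\kappa\in\{\kappa_2,\kappa_3\}$ and $x=\kappa(u)$. We claim that the set of predecessors of $u$ differs from $V_{<x}$ in $O(\eta|J|)$ vertices.

If $v$ lies in the symmetric difference, then $x$ lies between $v$ and $\kappa(v)$, inclusive. In particular $x\in3J(v)$. If $v$ is in an inner group, it reaches $x$. If $v$ is in a leaf group, then $\gamma(v)\le\max(1,2\delta|J|)$ by Lemma~\ref{lem:leaves}(b). So at most $2+4\delta|J|$ such $v$ have $x\in[\kappa_1(v),\kappa_2(v)]$. For each of the others, $x$ lies between $v$ and $\kappa_1(v)$ and differs from $\kappa_1(v)$. Then $\kappa_1(v)=\sigma(v)\ne v$, and $v$ reaches $x$.

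The total is at most $\nu(x)+2+4\delta|J|$. Since $u$ reaches $x$, we have $1\le\nu(x)\le3\eta|J|$, and the claim follows.

So $\cost_\kappa(u)=F_J(u,\kappa(u))\pm O(\eta|J|)$ for both assignments. With the permutation $\phi$ of the substitute, we get
\[
\cost_{\kappa_3}(u)\le\cost_{\kappa_2}(\phi(u))+O(\eta)\,\ell^*(u).
\]

Now let $v$ lie in a leaf group and have key $x$. Its predecessors can change only inside inner groups $S_J$ with $x\in3J$. For each such $J$ we have $v\in\widehat J$ by Lemma~\ref{lem:leaves}(b), so $a_v$ is one of the tests. The predecessors of $v$ in $S_J$ are the members whose keys lie in a fixed set of slots. Hence this group changes the cost of $v$ by at most the value $d_J(v)$ of $\dist_{a_v}$ on $S_J$.

Put $M(u,v)=d_J(v)/|S_J|\le2$ for $u$ in such a group, and $M(u,v)=0$ otherwise. By Lemma~\ref{lem:atoms}(a), row $u$ sums to at most $\delta|\widehat J|\le11\delta\ell^*(u)$. Suppose that column $v$ has a nonzero entry with $\ell^*(u)\le\theta$. Then $\nu(x)\le3\eta\theta$ by Lemma~\ref{lem:leaves}(a), and the whole column sums to at most $2\nu(x)\le6\eta\theta$. By Lemma~\ref{lem:charge}, these increases are $\preceq O(\eta)\ell^*$. Now apply~\eqref{eq:budget}.
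\end{proof}

\paragraph{Step 4: the leaf groups.}
For a key assignment $\kappa$, let $Q_\kappa(x,J)$ be the set of all $v$ with $(\kappa(v),J(v))<(x,J)$. Define $Q^+_\kappa(x,J)$ in the same way with $\le$. Let $Z(x)$ be the union of the leaf groups $L_{J'}$ with $x\in3J'$.

\begin{lemma}\label{lem:skeleton}
Suppose that $\kappa(v)\in3J(v)$ for all $v$, and that $\kappa=\kappa_3$ on inner groups. Then each of $Q_\kappa(x,J)$ and $Q^+_\kappa(x,J)$ agrees with some skeleton at $x$ outside $Z(x)$.
\end{lemma}
\begin{proof}
Let $Q$ be one of the two sets, and consider $S_{J'}$ with $x\in3J'$. If $J'$ is inner, then $Q\cap S_{J'}$ is a union of atoms. If $J'$ is fine, then $S_{J'}$ is contained in the group of the leaf that contains $J'$, and hence in $Z(x)$. A vertex $v$ outside $Z(x)$ and outside all these sets has $x\notin3J(v)$. It therefore lies in $Q$ exactly when $v<x$.
\end{proof}

Call a leaf $J$ \emph{long} if $|J|>1/\delta$. Let $J$ be long with $L_J\neq\emptyset$, and let $x$ be one of its slots. By Lemma~\ref{lem:leaves}(b), $Z(x)\subseteq\widehat J$. Lemma~\ref{lem:skeleton} and Corollary~\ref{cor:net} give a skeleton $B_x$ and a set $Y_x\in\mathcal N(\widehat J)$ that approximate $Q_{\kappa_3}(x,J)$. The table that the algorithm builds from these choices satisfies
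\begin{equation}\label{eq:table}
\big|F(u,x)-\Phi(u,Q_{\kappa_3}(x,J))\big|\le12\delta|J|\qquad\text{for all $u\in L_J$ and all slots $x$ of $J$.}
\end{equation}
The set $Q_{\kappa_3}(x,J)$ differs from $V_{<x}$ only in vertices that lie in $\widehat J$ or reach $x$. So
\[
F(u,x)\le c_0(u)+2|J|+11|J|+3\eta|J|+12\delta|J|\le16|J|,
\]
and the algorithm uses this table.

On each long leaf group, let $\kappa_4$ be the substitute for $\kappa_3$ given by Lemma~\ref{lem:atoms}(b) for this table. Elsewhere, let $\kappa_4=\kappa_3$.

\begin{lemma}
Step 4 is cheap.
\end{lemma}
\begin{proof}
Let $u\in V$, $J=J(u)$ and $x\in3J$. The sets $Q_{\kappa_3}(x,J)$ and $Q_{\kappa_4}(x,J)$ differ only inside the groups of long leaves $J'$ with $x\in3J'$. There are at most six of these, each of length at most $2|J|$. There are none if $|J|=1$. Lemma~\ref{lem:atoms}(b) therefore gives
\begin{equation}\label{eq:env}
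\big|\Phi(u,Q_{\kappa_4}(x,J))-\Phi(u,Q_{\kappa_3}(x,J))\big|\le12\delta\lambda^*(u).
\end{equation}
The predecessors of $u$ under $\kappa$ are the set $Q_\kappa(\kappa(u),J)$ and some members of its own group with the same key. So if $J$ is not a long leaf, then~\eqref{eq:env} bounds the change in the cost of $u$.

Suppose that $J$ is a long leaf. A slot holds at most $2\delta|J|$ members of $L_J$ under $\kappa_3$. By the constant test, it holds at most $3\delta|J|$ under $\kappa_4$. Now~\eqref{eq:table} and~\eqref{eq:env} give $\cost_\kappa(u)=F(u,\kappa(u))\pm O(\delta|J|)$ for both assignments. Hence
\[
\cost_{\kappa_4}(u)\le\cost_{\kappa_3}(\phi(u))+O(\delta)\lambda^*(u),
\]
where $\phi$ is the permutation of the substitute. Now apply~\eqref{eq:budget}.
\end{proof}

\subsection{Wrapping up: Proof of Theorem~\ref{thm:prefix}}

Let $\pi$ be the ranking defined by $\kappa_4$. All four steps are cheap, so $\cost_\pi\preceq(1+O(\eps))c$.

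Let $u\in V$ have key $x$. Put $Q=Q_{\kappa_4}(x,J(u))$ and $Q'=Q^+_{\kappa_4}(x,J(u))$. Each of these sets meets a leaf group $L_{J'}$ in a union of label classes of $\kappa_4$, and such a union belongs to $\mathcal L_{J'}$. By Lemmas~\ref{lem:skeleton} and~\ref{lem:leaves}(c), both sets lie in $\mathcal H$.

Vertices with the same key and group are sorted by name. So the prefixes of $\pi$ just before and just after $u$ are $Q\cup(Q'\cap V_{<u})$ and $Q\cup(Q'\cap V_{<u+1})$. Both lie in $\mathcal F$. \qed

\section{Optimizing over the Prefixes}\label{sec:paths}

Form a digraph on $\mathcal F$ with an arc of weight $\Phi(u,P)$ from $P$ to $P\cup\{u\}$, whenever $u\notin P$ and both sets lie in $\mathcal F$. A path from $\emptyset$ to $V$ is a ranking, and its arc weights are exactly the entries of its disagreement vector. What remains is a minimum-norm path problem. We use the threshold enumeration of Chakrabarty and Swamy~\cite{CS} and a dynamic program of the kind used by Chen, Li, Rabani and Zhang~\cite{CLRZ}.

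\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Theorem~\ref{thm:prefix}, it suffices to compete with a target path in this digraph. Try every value $\mu$ for its largest weight, and delete the heavier arcs. If $\mu=0$, any remaining path is optimal. Otherwise, round each weight up to one of the values $\mu_i=\mu(1+\eps)^{-i}$ for $0\le i\le I$, where $I=O(\log n)$ is least with $\mu_I\le\eps\mu/n$. This raises every top-$k$ norm of the target by a factor of at most $1+2\eps$. Let $y_1\ge\dots\ge y_n$ be its rounded weights.

\emph{The $\ell_p$ norms.} If $p\ge(\ln n)/\eps$, then $\ell_p$ is within a factor $e^\eps$ of $\ell_\infty$, so a bottleneck path suffices. Otherwise, compute the $p$th powers of the weights to relative precision $\eps$ and take a shortest path.

\emph{Ordered norms.} Let $f=\sum_k\omega_k\topk$. By~\eqref{eq:top}, any thresholds $\theta_k\ge0$ give an upper bound
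\[
f(x)\le\sum_k\omega_k\Big(k\theta_k+\sum_u(x(u)-\theta_k)_+\Big).
\]
Minimizing the right side is a shortest path problem.

Let $k_0=1$ and $k_{j+1}=\lfloor(1+\eps)k_j\rfloor+1$. For $k_j\le k<k_{j+1}$, take $\theta_k=y_{k_j}$. Since $k\le(1+\eps)k_j$, the bracket at $x=y$ is at most $(1+\eps)\mathrm{top}_{k_j}(y)\le(1+\eps)\topk(y)$. The sequence $(y_{k_j})_j$ is monotone, has length $O(\log n)$, and takes values in a set of size $O(\log n)$. There are $2^{O(\log n)}$ such sequences, and we try them all. This proves (a).

\emph{A cover.} For a path, let $N_i$ be its number of arcs of weight at least $\mu_i$. Let $h=\lceil\log_2(2n)\rceil$. The \emph{signature} of the path records each nonzero $N_i$ rounded down to a power of $1+\eps/h$, and records zeros exactly. There are $(\log n)^{O(\log n)}=n^{O(\log\log n)}$ signatures.

In stage $0$, store all paths with at most one arc. In stage $j=1,\dots,h$, concatenate pairs of paths from stage $j-1$, and keep one path for each pair of endpoints and each signature. By induction, every path with at most $2^j$ arcs has a stored path with the same endpoints whose counts satisfy $N'_i\le(1+\eps/h)^jN_i$.

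So some stored ranking has weights $y'$ with $N'_i\le e^\eps N_i$ for all $i$, where $N_i$ refers to the target. Integrating these tail counts gives $\sum_u(y'_u-\theta)_+\le e^\eps\sum_u(y_u-\theta)_+$ for all $\theta\ge0$. By~\eqref{eq:top}, $y'\preceq e^\eps y$. The stored rankings, over all $\mu$, thus form a $(1+O(\eps))$-cover. Lemma~\ref{lem:cover} completes the proof of (b).
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\paragraph{Ranking.}
Take a transitive tournament whose order consists of four blocks $B_1,B_2,B_3,B_4$ of size $m$. Add a vertex $z$ that beats $B_1\cup B_3$ and loses to $B_2\cup B_4$. Putting $z$ in front of the transitive order gives $\ell_1$ cost $4m$. The order $B_2,z,B_1,B_3,B_4$ has $\ell_\infty$ cost $m$.

A ranking within a factor $2$ of the $\ell_1$ optimum inverts at most $4m$ pairs of the transitive tournament. Suppose that $z$ has $j$ predecessors, of which $h$ are not among the first $j$ vertices of the transitive order. Then at least $h^2$ pairs are inverted, so $h\le2\sqrt m$. After any prefix of the transitive order, $z$ would pay at least $2m$. It therefore pays at least $2m-4\sqrt m$, and $\alpha^*\ge2-4/\sqrt m$.

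\paragraph{Clustering.}
We describe the pairs of weight $1$ as the edges of a graph. Take disjoint cliques $X_1,\dots,X_4$ of size $3m$ and a clique $X_5$ of size $8m$. Join $X_1$ to $X_2$, and $X_3$ to $X_4$, by random bipartite graphs of density $1/3$. With high probability, all degrees in these bipartite graphs are $(1+o(1))m$, and any two sets $A,B$ on opposite sides span $|A||B|/3\pm o(m^2)$ edges. Fix such graphs, and add:
\begin{itemize}
\item $\lfloor\sqrt m\rfloor$ vertices of type I, adjacent to $X_1\cup X_2$ and to $2m$ vertices of $X_3$;
\item $\lfloor\sqrt m\rfloor$ vertices of type II, adjacent to $X_3\cup X_4$ and to $2m$ vertices of $X_1$;
\item one vertex $z$, adjacent to $X_1\cup X_3$ and to half of $X_5$.
\end{itemize}
We measure costs in units of $m$ and suppress $o(1)$ terms. Consider three clusterings, each with at most five clusters.
\begin{enumerate}
\item Use the five cliques. Every clique vertex pays at most $1$.
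\item Use $X_1\cup X_2$ with type I, then $X_3\cup X_4$ with type II, and $X_5$. Every vertex except $z$ pays at most $2$.
\item Use $X_1\cup X_3$ with all added vertices, and $X_2$, $X_4$, $X_5$. Every vertex pays at most $4$.
\end{enumerate}
Vertices that are not mentioned are placed arbitrarily. For $k=\lfloor m^{3/4}\rfloor$, $k=\lfloor m^{1/4}\rfloor$ and $k=1$, the optimal value of $\topk/k$ is thus at most $1$, $2$ and $4$, respectively.

Suppose that a clustering, with any number of clusters, is within a fixed factor $\alpha<5/2$ of all three bounds. By the first bound, all but $o(m)$ vertices pay at most $\alpha$.

Consider a cluster with $xm$ vertices of $X_1$ and $ym$ vertices of $X_2$. Its vertices from $X_1$ pay at least $3-x$, so they can pay at most $\alpha$ only if $x\ge1/2$. There are at most six such clusters. In each of them, all but $o(m)$ of these vertices pay at least $4-x+y/3$, which forces $x>3/2$. Hence all but $o(m)$ vertices of $X_1$ lie in one cluster. The same holds for $X_2,X_3,X_4$, and for $X_5$ by the bound $8-x$. Two cliques can share a cluster only if they are $X_1,X_2$ or $X_3,X_4$, since any other pair makes their vertices pay at least $3$.

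If $X_1$ and $X_2$ are apart, then a vertex of type I has degree $8$ and saves at most $3$ by joining a cluster. All vertices of type I then pay at least $5>2\alpha$, contrary to the second bound. So $X_1$ and $X_2$ share a cluster, and likewise $X_3$ and $X_4$. Now no cluster saves anything for $z$. It pays at least its degree $10>4\alpha$, contrary to the third bound. \qed

\end{document}
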